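# A Dimension Barrier for Learned Metropolis–Hastings Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning allows a neural network to choose the mean and step size of a Metropolis–Hastings proposal at every state. It has not been known whether this freedom can improve on the $d^{1/3}$ dimension dependence of the Langevin proposal. We prove that, for Gaussian proposals, it cannot. On *every* suitably smooth non-Gaussian product target, and on a broad class of dependent targets, every measurable policy for the mean and step size has spectral gap at most $d^{-1/3}$, up to a logarithmic factor. The policy may depend on the target in any way, make global jumps and use any preconditioner. The exponent is attained. The proof uses Gaussian hypercontractivity to integrate by parts without differentiating the policy.

## 1 Introduction

Classical analyses of Markov chain Monte Carlo (MCMC) fix a formula for the proposal and optimise a few constants in it. Wang et al. (2024) removed the formula. In their framework, called $\phi$-MH, a *policy* $\phi$ returns the parameters of the proposal at each state, and reinforcement learning searches for a good policy. Their learned proposal means jump between modes and induce anti-correlation. These often outperformed the Metropolis-adjusted Langevin algorithm (MALA) in low dimensions but fell behind in high dimensions, and the authors asked how much could be gained from gradient information. A sequel learned a state-dependent step size for MALA, and saw no gain on the highest-dimensional tasks (Wang et al., 2025).

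Such findings could reflect the difficulty of training. A more basic question is whether a policy with better dimension dependence exists at all. This paper answers that question for Gaussian proposals, in the setting of Section 2. Section 3 shows that, on each target in a large class,

$$
\sup_{\phi}\ \mathrm{Gap}(P_\phi)\le C(\log d)^{7/3}d^{-1/3},
$$

where the supremum is over measurable policies for the mean and step size. The exponent that Roberts and Rosenthal (1998) found for one algorithm is therefore a barrier for the whole family, whatever the reward, architecture or training budget.

### 1.1 Related Work

We first recall results on specific proposals, and then results that allow the proposal mean to be arbitrary.

#### 1.1.1 Optimal Scaling

On smooth product targets the optimal proposal variance has order $d^{-1}$ for the random walk (Roberts et al., 1997) and $d^{-1/3}$ for MALA (Roberts and Rosenthal, 1998). The work closest to ours is Durmus et al. (2017). They expand the mean and covariance of a Gaussian proposal in powers of the step size, and reach $d^{-1/5}$ with a covariance that follows the Hessian of the target. Dobson et al. (2026) treat proposals built from Hamiltonian integrators. These analyses rest on Taylor expansion, so they say nothing about proposals that are non-local, discontinuous or couple the coordinates.

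Lower bounds on the mixing time of MALA, for specially constructed targets, are given by Chewi et al. (2021), Lee et al. (2021), Wu et al. (2022) and Qin (2026). Here the target is fixed first, and the proposal is then optimised for it.

#### 1.1.2 Arbitrary Proposal Means

Brown and Jones (2022, Proposition 5) bound the acceptance probability of a Gaussian proposal uniformly in its mean. For a product target and covariance $hI$, their bound is vacuous once $h$ is below a dimension-independent constant.

A joint density whose two conditionals are Gaussian with constant variance is itself Gaussian (Bhattacharyya, 1943; Arnold et al., 1999). Thus a proposal with constant covariance cannot *always* be accepted unless the target is Gaussian. Shekhovtsov et al. (2022) study related rigidity for variational autoencoders. Theorem 1 is a quantitative statement of this kind, which remains informative when only a polynomially small fraction of proposals is accepted.

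## 2 Methods

Throughout, $p=e^{-V}$ is a probability density on $\mathbb R^d$ with $d\ge2$. A density and its measure share one symbol.

### 2.1 Gaussian $\phi$-Metropolis–Hastings

A *policy* is a Borel map $\phi(x)=(m(x),\Sigma(x))$, with $m(x)\in\mathbb R^d$ and $\Sigma(x)$ positive definite. Let $q(\cdot|x)$ be the density of $\mathcal N(m(x),\Sigma(x))$, and let $P_\phi$ be the Metropolis–Hastings kernel with this proposal. At stationarity, accepted moves have the symmetric sub-probability density

$$
F(x,y):=\min\{p(x)q(y|x),\ p(y)q(x|y)\}.
$$

We call $\phi$ a *mean and step size policy* if $\Sigma(x)=h(x)\Sigma_0$, where $\Sigma_0$ is any positive definite matrix and $1\le h(x)\le e^d$. Since $\Sigma_0$ is free, only the ratio between the largest and smallest step size is restricted. No condition is placed on $m$.

**Example 1 (Mean and step size policies).** This class contains the random walk, preconditioned MALA and its tamed and proximal variants, the Crank–Nicolson proposal and Gaussian independence samplers. It also contains Gaussian proposals whose mean is a neural network, and MALA with a learned step size in the stated range.

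### 2.2 Performance Criteria

The probability of accepting a move proposed with noise level at least $\sigma$ is

$$
a_\phi(\sigma):=F\big(\{x:\Sigma(x)\succeq\sigma^2I\}\times\mathbb R^d\big).
$$

The Dirichlet form and spectral gap are

$$
\mathcal E(f):=\frac12\int(f(x)-f(y))^2\,\mathrm dF,\qquad \mathrm{Gap}(P_\phi):=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_p(f)} .
$$

For the stationary chain $(x_n)$, the asymptotic variance of $g$ is $\mathrm{var}(g,P_\phi):=\lim_n n^{-1}\mathrm{Var}\sum_{k\le n}g(x_k)$.

**Remark 1 (Jump distance).** The usual route to a scaling barrier, through the expected squared jump distance, is unavailable. For an even target, the policy $m(x)=-x$ with very small noise nearly maximises that criterion while hardly mixing.

## 3 Theoretical Assessment

A constant policy samples a Gaussian target exactly, so some departure from Gaussianity must be assumed. Write $\partial^kV:=(\partial_i^kV)_{i\le d}$ for the vector of pure $k$th derivatives.

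**Definition 1 (Target class).** For $K\ge1$, let $\mathcal P_K(\mathbb R^d)$ be the set of densities $p=e^{-V}$ with $V\in C^6$ such that:

1. *(smoothness)* the map $\partial^kV:\mathbb R^d\to\mathbb R^d$ is $K$-Lipschitz for $k=1,\dots,5$;
2. *(non-Gaussianity)* $p(\{\|\partial^3V\|^2<d/K\})\le K/\sqrt d$.

Neither independence nor log-concavity is required.

**Example 2 (Product targets).** Let $p(x)=\prod_ie^{-v(x_i)}$, where $e^{-v}$ is any non-Gaussian density and $v\in C^6$ has bounded derivatives of orders 2 to 6. Then $\int (v''')^2e^{-v}>0$, and Chebyshev's inequality gives $p\in\mathcal P_K(\mathbb R^d)$ with $K$ independent of $d$. This covers logistic and Student distributions, and non-Gaussian finite mixtures of Gaussians with a common variance.

**Example 3 (A dependent target).** Up to a constant, let $V(x)=\sum_i(x_i^2+\cos x_i)+\frac12x^\top Qx$, for any $0\preceq Q\preceq I$. Lemma 6 gives $|\mathbb E\cos4X_i|\le\frac12$, so $\mathbb E\sin^2X_i\ge\frac14\mathbb E\sin^22X_i\ge\frac1{16}$. Since $\nabla^2V\succeq I$, the Poincaré inequality gives $\mathrm{Var}\sum_i\sin^2X_i\le d$. Hence $p\in\mathcal P_K(\mathbb R^d)$ for an absolute constant $K$.

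The first result shows that no choice of mean can sustain a proposal variance much above $d^{-1/3}$.

**Theorem 1 (Acceptance under an arbitrary policy).** *Let $p\in\mathcal P_K(\mathbb R^d)$, and let $\phi$ be any policy for which $\Sigma(\cdot)$ takes at most $M$ values. Then, for all $\sigma\in(0,1]$,*

$$
a_\phi(\sigma)\le\frac{C\{\log(Md)\}^{7/2}}{\sigma^3\sqrt d},
$$

*where $C$ depends only on $K$.*

The proof is in Appendix A.1. Its idea is to describe the vector $\zeta=-\nabla_y\log\{q(y|x)/p(y)\}$ in two ways. The forward move shows that the coordinates of $\zeta$ are skewed, in proportion to $\sigma^3\partial_i^3V$. On the other hand, if the proposal were exactly reversible, with smooth mean and constant covariance, then $\zeta=-\nabla_y\log q(x|y)$. This is linear in the Gaussian vector $x-m(y)$, so it has no skewness.

The second description is not directly available, because $m$ has no derivatives and reversibility holds only roughly, on a small set. We recover it by drawing five correlated copies of the reverse move. Hypercontractivity provides an integration by parts formula for these copies, and the resulting identities force the skewness to vanish.

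The main result converts this into a statement about mixing.

**Theorem 2 (Dimension barrier).** *Let $p\in\mathcal P_K(\mathbb R^d)$. There is a constant $C$, depending only on $K$, such that every mean and step size policy satisfies*

$$
\mathrm{Gap}(P_\phi)\le C(\log d)^{7/3}d^{-1/3}.
$$

*Further, let $b$ be a unit eigenvector for the smallest eigenvalue of $\Sigma_0$. Among the four functions $\cos(\omega\langle b,\cdot\rangle)$ and $\sin(\omega\langle b,\cdot\rangle)$, with $\omega\in\{16\sqrt K,32\sqrt K\}$, there is a function $g$ with*

$$
1+\mathrm{var}(g,P_\phi)\ge C^{-1}(\log d)^{-7/3}d^{1/3}.
$$

The proof is in Appendix A.2. Deterministic Metropolis–Hastings moves are built from involutions (Tierney, 1998), and we use an approximate form of this fact. An accepted move has $y\approx m(x)$ and $x\approx m(y)$. The unordered pair $\{x,m(x)\}$ therefore moves only at the scale of the noise, however far the chain jumps.

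The exponents in both theorems are sharp.

**Theorem 3 (The barrier is attained).** *Let $p(x)=\prod_ie^{-v(x_i)}$, where $v\in C^8$ is convex and has bounded derivatives of orders 1 to 8. Set*

$$
v_h:=v+h\Big(\frac{(v')^2}8-\frac{v''}4\Big),\qquad m(x)_i:=x_i-\frac h2v_h'(x_i),\qquad \Sigma(x):=hI .
$$

*There are $c_1,c_2>0$, depending only on $v$, such that for $h=c_1d^{-1/3}$ the acceptance probability is at least $7/8$ from every state, and $\mathrm{Gap}(P_\phi)\ge c_2d^{-1/3}$.*

The proof is in Appendix A.3. For such targets, including the product logistic distribution, the best spectral gap over all mean and step size policies is thus $d^{-1/3+o(1)}$.

**Remark 2 (Covariance is the resource that matters).** By Theorem 1, a non-vanishing acceptance rate at variance $d^{-1/3+\delta}$ requires $\log(Md)\gtrsim d^{3\delta/7}$. In particular, the state-dependent covariance of Durmus et al. (2017) cannot be replaced by a better mean, or by a learned choice among polynomially many preconditioners.

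## 4 Discussion

Learning the mean and step size of a Gaussian proposal can improve constants and connect modes. It cannot improve on the Langevin exponent for any sequence of targets in the class considered. To change the exponent, a policy must control the shape of the covariance or use a non-Gaussian proposal.

Three limitations should be stated. First, the proof uses Gaussian noise, so it does not cover the Laplace proposal in the experiments of Wang et al. (2024). Second, Theorem 2 concerns a fixed policy, as used once training has stopped, and not a sampler that alternates between policies. Third, the logarithmic factors have not been optimised. Whether $d^{-1/5}$ is the corresponding barrier for unrestricted covariances is not settled here.

# Appendices

## A Proofs

Theorems 1, 2 and 3 are proved in Appendices A.1, A.2 and A.3. Two auxiliary lemmas are collected in Appendix A.4.

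### A.1 Proof of Theorem 1

Write $a:=a_\phi(\sigma)$ and $\ell:=\log(Md)$. Constants $C$ depend only on $K$. We may assume that $d$ exceeds a constant depending on $K$, and that $a\ge8K/\sqrt d$.

**Notation.** Products of vectors are coordinatewise, and $[U]:=\sum_iU_i$. All derivatives are in $y$. For a vector field $U$, let

$$
\partial U:=(\partial_iU_i)_{i\le d},\qquad DU:=\partial U-U\,\nabla V .
$$

Divide all states by $\sigma$, retaining the symbols $p,V,m,\Sigma$ in the new coordinates. Since $\sigma\le1$, the smoothness condition is preserved. Now

$$
a=F(\mathcal X_1\times\mathbb R^d),\qquad \mathcal X_1:=\{x:\Sigma(x)\succeq I\}.
$$

Set $u:=\sigma^{-3}\partial^3V$. The fields $u$, $\partial u$ and $\partial^2u$ are $K$-Lipschitz with entries bounded by $K$, and $p(\{\|u\|^2<d/K\})\le K/\sqrt d$. For $x\in\mathcal X_1$ define

$$
w(x,y):=\frac{p(x)q(y|x)}{p(y)},\qquad W(y):=\int_{\mathcal X_1}w(x,y)\,\mathrm dx,
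$$

$$
\zeta(x,y):=-\nabla\log w(x,y)=\Sigma(x)^{-1}(y-m(x))-\nabla V(y).
$$

Let $\lambda:=\partial\zeta=\mathrm{diag}(\Sigma(x)^{-1})-\partial^2V$, so that $\partial\lambda=-\sigma^3u$. Since $\zeta$ is $2K$-Lipschitz in $y$,

$$
\big|\log w(x,y')-\log w(x,y)+\langle\zeta(x,y),y'-y\rangle\big|\le K\|y'-y\|^2. \tag{1}
$$

We repeatedly use that $F(x,y)\le p(x)q(y|x)$, and that the $y$-marginal of $F$ is at most $p$.

Let $B:=4\sqrt{K\ell}$. Call $(x,y)$ *tame* if $x\in\mathcal X_1$, $\|\nabla V(y)\|_\infty\le B$ and $\|\zeta(x,y)\|_\infty\le B$. Under $q(\cdot|x)$, the entries of $\Sigma(x)^{-1}(y-m(x))$ are centred Gaussians with variance at most 1. Together with Lemma 6 and a union bound, this shows that the pairs in $\mathcal X_1\times\mathbb R^d$ that are not tame have $F$-measure at most $4/d$.

For fixed $x_0,\dots,x_4\in\mathcal X_1$, write $\zeta_j:=\zeta(x_j,\cdot)$ and $\lambda_j:=\lambda(x_j,\cdot)$, and let $r:=1/10$. The *test fields* are

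$$
\zeta_j,\qquad u\zeta_j\zeta_k,\qquad u(\zeta_1-r\zeta_0)(\zeta_2-r\zeta_0),\qquad (Du)\zeta_j,\qquad D^2u,\qquad u\lambda_j,
$$

together with their negatives. Here $j=k$ is allowed.

Each test field is a fixed polynomial, applied coordinatewise to $C^1$ fields that are $2K$-Lipschitz. It has degree at most two in $\nabla V$ and the $\zeta_j$, and its other arguments have entries bounded by $2K$. Consider the set on which $\nabla V$, and any $\zeta_j$ appearing in the test field $U$, have entries bounded by $B$. On the corresponding box, the polynomial and its partial derivatives are at most $CB^2$. Hence there is $\Lambda=C\ell\ge1$ such that, for $y,y'$ in this set,

$$
\|U(y)\|\le\Lambda\sqrt d,\qquad\|\nabla U(y)\|_{\rm op}\le\Lambda,\qquad\|U(y)-U(y')\|\le\Lambda\|y-y'\|. \tag{2}
$$

Set $t_0:=1/(4K\Lambda\sqrt d)$. The basic tool is Stein's identity in exponential form.

**Lemma 1 (Change of variables).** *Let $\varrho>0$ be such that $\nabla\log\varrho$ is $11K$-Lipschitz. Let the $C^1$ field $U$ satisfy (2) on a Borel set $E$, and set $S:=[\partial U]+\langle\nabla\log\varrho,U\rangle$ and $T_t(y):=y+tU(y)$. Then*

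$$
\int_Ee^{tS}\varrho\le e\int_{T_t(E)}\varrho\qquad\text{for }|t|\le t_0 .
$$

*If $\varrho$ is a probability density, then $\varrho(E\cap\{|S|>\ell/t_0\})\le2e^{1-\ell}$.*

*Proof.* Since $|t|\Lambda\le1/2$, the map $T_t$ is injective on $E$. For $y\in E$, the series for the matrix logarithm and Taylor's theorem give

$$
\log\det\nabla T_t(y)\ge t[\partial U]-dt^2\Lambda^2,\qquad
\log\frac{\varrho(T_ty)}{\varrho(y)}\ge t\langle\nabla\log\varrho,U\rangle-\frac{11K}2dt^2\Lambda^2 .
$$

The two error terms sum to at most 1, so the change of variables formula gives the first claim. The second follows from Markov's inequality with $t=\pm t_0$. ∎

We first compute the skewness of $\zeta$ from the forward move.

**Lemma 2 (Skewness).** *Outside a set of $F$-measure $C/d$, every tame pair satisfies*

$$
\big|[u\zeta^3]-\sigma^3\|u\|^2\big|\le9\ell/t_0 . \tag{3}
$$

*Proof.* For $\varrho=q(\cdot|x)$, the quantity in Lemma 1 is $S(U):=[DU]-[\zeta U]$. For $\varrho=p$ it is $[DU]$. The product rule gives

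$$
D(u\zeta^2)=(Du)\zeta^2+2u\lambda\zeta,\qquad D((Du)\zeta)=(D^2u)\zeta+(Du)\lambda,\qquad D(u\lambda)=(Du)\lambda-\sigma^3u^2 .
$$

Combining these,

$$
[u\zeta^3]-\sigma^3\|u\|^2=[D^3u]+3[D(u\lambda)]-S(u\zeta^2)-S((Du)\zeta)-S(D^2u)-2S(u\lambda).
$$

Apply Lemma 1 to the four terms $S(\cdot)$, with $\varrho=q(\cdot|x)$ for each $x$. Apply it to the first two terms with $\varrho=p$, taking a union bound over the $M$ possible values of $\Sigma(x)$ in $\lambda$. Since $Me^{-\ell}=1/d$, the claim follows. ∎

The function $W$ can be very rough, and we need directions along which it does not blow up. Let $\rho_y$ be the measure with density $w(\cdot,y)$ on $\{x'\in\mathcal X_1:\|\zeta(x',y)\|_\infty\le3B\}$. For $z\in\mathbb R^d$ set

$$
\Psi_t(y,z):=\int\exp\big(t\,|\langle\zeta(x',y),z\rangle|\big)\,\rho_y(\mathrm dx').
$$

The next proof uses disjoint images, as in Poincaré's recurrence theorem.

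**Lemma 3 (Flat directions).** *Let $N\ge1$ be an integer, $t=t_0/(N\ell)$ and $U\in\{\zeta,u\zeta^2\}$. The tame pairs with $W(y)\le d$ and $\Psi_t(y,U(x,y))>2ed$ have $F$-measure at most $2e^2/N+4e/d$.*

*Proof.* Fix $x\in\mathcal X_1$, and let

$$
\psi_y(n):=\int\exp\big(-nt\langle\zeta(x',y),U(y)\rangle\big)\,\rho_y(\mathrm dx').
$$

Let $E$ be the set of $y$ such that $(x,y)$ is tame, $W(y)\le d$, $\psi_y(1)>ed$ and $|S(U)|\le\ell/t_0$. We show that $q(E|x)\le e^2/N$. The lemma then follows by applying this to both $U$ and $-U$, and using the tail bound in Lemma 1.

We claim that $T_t(E),T_{2t}(E),\dots,T_{Nt}(E)$ are disjoint. Otherwise there are $y,y'\in E$ and $1\le k<j\le N$ with

$$
y'-y=(j-k)tU(y)+kt\{U(y)-U(y')\}.
$$

By (2) we have $\|y'-y\|\le1/(2K\ell)$, and the last term has norm at most $1/(8K^2\ell^2\sqrt d)$. For $\rho_y$-almost every $x'$ we have $\|\zeta(x',y)\|\le3B\sqrt d$, so (1) gives

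$$
\log w(x',y')\ge\log w(x',y)-(j-k)t\langle\zeta(x',y),U(y)\rangle-1 .
$$

Thus $W(y')\ge e^{-1}\psi_y(j-k)$. The function $\psi_y$ is convex and $\psi_y(0)\le W(y)\le d<\psi_y(1)$, so $\psi_y(j-k)\ge\psi_y(1)>ed$. Hence $W(y')>d$, contradicting $y'\in E$.

Finally, $|jtS(U)|\le1$ on $E$ for $j\le N$. Lemma 1 therefore gives $q(T_{jt}(E)|x)\ge e^{-2}q(E|x)$. Summing over $j$ completes the proof. ∎

**Good pairs.** Fix $N:=\lceil120/a\rceil$ and $t:=t_0/(N\ell)$. Consider the tame pairs that satisfy (3) and

$$
\|u(y)\|^2\ge\frac dK,\qquad W(y)\le d,\qquad q(x|y)\le d\,w(x,y),\qquad\max\{\Psi_t(y,\zeta),\Psi_t(y,u\zeta^2)\}\le2ed . \tag{4}
$$

Since $\int Wp\le1$, the second condition fails on a set of $F$-measure at most $1/d$. The same holds for the third, because where it fails $F(x,y)\le p(y)q(x|y)/d$. In total we have removed from $\mathcal X_1\times\mathbb R^d$ a mass of at most

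$$
K/\sqrt d+4e^2/N+C/d\le a/2 .
$$

Let $\Sigma_\star$ be the value of $\Sigma(y)$ that carries the most remaining mass. Let $G$ be the set of remaining pairs with $\Sigma(y)=\Sigma_\star$. Then $F(G)\ge a/(2M)\ge e^{-\ell}$.

**Replicas.** We now derive identities between several copies of the reverse move, in the spirit of Ghirlanda and Guerra (1998). Let $R$ be the symmetric matrix indexed by $\{0,\dots,4\}$ with unit diagonal,

$$
R_{01}=R_{02}=R_{03}=R_{14}=r,\qquad R_{12}=r^2,
$$

and all other entries zero. Draw $Y\sim p$. Given $Y$, draw jointly Gaussian $X_0,\dots,X_4$, each with mean $m(Y)$, such that $\mathrm{Cov}(X_j,X_k\mid Y)=R_{jk}\Sigma_\star$. From now on $\zeta_j=\zeta(X_j,Y)$.

For $J\subseteq\{0,\dots,4\}$, let $G_J$ be the event that $(X_j,Y)\in G$ for all $j\in J$, and let $G_{\rm all}:=G_{\{0,\dots,4\}}$. We have $\mathbb P(G_{\{0\}})\ge F(G)$. Lemma 7(iv) and Jensen's inequality then give

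$$
\mathbb P(G_{\rm all})\ge e^{-10\ell}. \tag{5}
$$

Let $R_J$ be the principal submatrix indexed by $J$. For non-empty $J$ and $n\notin J$, set

$$
\Delta_{J,n}(U):=\Big\langle\zeta_n-\sum_{j\in J}\beta_j\zeta_j,\ U\Big\rangle,\qquad\beta:=R_J^{-1}(R_{jn})_{j\in J}.
$$

The key lemma says that the $\zeta_j$ obey the same linear regressions as the $X_j$.

**Lemma 4 (Regression).** *Let $U$ be a test field involving only replicas in $J$, let $0<s\le t_0$, and let $H\ge1$. Then*

$$
\mathbb E\big[e^{s|\Delta_{J,n}(U)|/4};\ G_{J\cup\{n\}},\ \Psi_s(Y,U)\le H\big]\le2e(edH)^5 .
$$

*Proof.* Let $c:=R_J^{-1}\mathbf 1$ and $S_J:=[DU]-\sum_{j\in J}c_j\langle\zeta_j,U\rangle$. We first show that

$$
\mathbb E\big[e^{\pm sS_J};\ G_J,\ \Psi_s(Y,U)\le H\big]\le e(edH)^5. \tag{6}
$$

Write $\mathbf x=(x_j)_{j\in J}$, and let $\nu$ be as in Lemma 7 for the matrix $R_J$. By Lemma 7(ii), the density of $(\mathbf X,Y)$ on $G_J$ equals $\nu(\mathbf x)p(y)\prod_jq(x_j|y)^{c_j}$. By (4), this is at most

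$$
d^5\nu(\mathbf x)\varrho_{\mathbf x}(y),\qquad\varrho_{\mathbf x}(y):=p(y)\prod_{j\in J}w(x_j,y)^{c_j}.
$$

The rough function $m(y)$ no longer appears. Indeed, $\nabla\log\varrho_{\mathbf x}=-\nabla V-\sum_jc_j\zeta_j$ is $11K$-Lipschitz, and the corresponding quantity in Lemma 1 is $S_J$.

Fix $\mathbf x$, and let $E_{\mathbf x}$ be the set of $y$ for which the event in (6) holds. Define

$$
\hat w(x,y):=w(x,y)\,1\{x\in\mathcal X_1,\ \|\zeta(x,y)\|_\infty\le2B\},\qquad \hat W(y):=\int\hat w(x,y)\,\mathrm dx .
$$

Let $y\in E_{\mathbf x}$ and $y'=T_{\pm s}(y)$. Then $\|y'-y\|\le1/(4K)$, so $\|\zeta(x,y')-\zeta(x,y)\|\le1/2$ for all $x\in\mathcal X_1$. Consequently $\hat w(x_j,y')=w(x_j,y')$ for $j\in J$, and (1) gives $\hat W(y')\le e\Psi_s(y,U)\le eH$. By Lemma 1,

$$
\int_{E_{\mathbf x}}e^{\pm sS_J}\varrho_{\mathbf x}\le e\int p(y')\,1\{\hat W(y')\le eH\}\prod_{j\in J}\hat w(x_j,y')^{c_j}\,\mathrm dy' .
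$$

Integrate against $\nu(\mathbf x)\,\mathrm d\mathbf x$. By Lemma 7(iii), the product integrates to at most $\hat W(y')^{\sum_jc_j}\le(eH)^5$. This proves (6).

The same bound holds for $J':=J\cup\{n\}$, with weights $c':=R_{J'}^{-1}\mathbf 1$. The rows of $R_{J'}c'=\mathbf 1$ indexed by $J$ give $c'_j=c_j-c'_n\beta_j$. Hence

$$
S_J-S_{J'}=c'_n\,\Delta_{J,n}(U).
$$

Since $c_n'\ge1/2$, we have $|\Delta_{J,n}(U)|/4\le(|S_J|+|S_{J'}|)/2$. Convexity of the exponential completes the proof. ∎

To apply Lemma 4 to a product of two different replicas, we must show that such a product is also a flat direction. Fix $s:=t/(24KB)$.

**Lemma 5 (Flat products).** *Let $(J,\eta,\eta')$ be either $(\{j,k\},\zeta_j,\zeta_k)$ with $R_{jk}=0$, or $(\{0,1,2\},\zeta_1-r\zeta_0,\zeta_2-r\zeta_0)$. Then $\mathbb E[\Psi_s(Y,u\eta\eta');G_J]\le e^{C\ell}$.*

*Proof.* In the first case $\langle\eta,\eta'\rangle=\Delta_{\{j\},k}(\zeta_j)$. In the second, the regression of replica 2 on replicas 0 and 1 has $\beta=(r,0)$, so

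$$
\langle\eta,\eta'\rangle=\Delta_{\{0,1\},2}(\zeta_1)-r\Delta_{\{0,1\},2}(\zeta_0).
$$

By (4), we may apply Lemma 4 with $t$ in place of $s$ and $H=2ed$. In both cases this gives

$$
\mathbb E\big[e^{t\langle\eta,\eta'\rangle/8};G_J\big]\le e^{C\ell}. \tag{7}
$$

Condition on $Y$ in the first case, and on $(X_0,Y)\in G$ in the second. Write $\mathbb E'$ for the conditional expectation. Let $\chi,\chi'$ be the indicators that the two remaining replicas form good pairs with $Y$. Then $(\chi,\eta)$ and $(\chi',\eta')$ are conditionally independent and identically distributed. In the second case this holds because $R_{12}=R_{01}R_{02}$ and $R_{01}=R_{02}$.

Therefore, for $\|z\|_\infty\le t/8$ and every integer $n\ge0$,

$$
\mathbb E'\big[\chi\chi'\langle z,\eta\eta'\rangle^n\big]=\sum_{i_1,\dots,i_n}z_{i_1}\cdots z_{i_n}\,\mathbb E'[\chi\,\eta_{i_1}\cdots\eta_{i_n}]^2\le(t/8)^n\,\mathbb E'\big[\chi\chi'\langle\eta,\eta'\rangle^n\big].
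$$

All variables are bounded on $G_J$, so summing the exponential series gives

$$
\mathbb E'\big[\chi\chi'e^{\langle z,\eta\eta'\rangle}\big]\le\mathbb E'\big[\chi\chi'e^{t\langle\eta,\eta'\rangle/8}\big].
$$

Take $z=\pm s\,u(Y)\zeta(x',Y)$, for which $\|z\|_\infty\le3KBs=t/8$, and integrate against $\rho_Y(\mathrm dx')$. On $G_J$ this measure has mass at most $W(Y)\le d$. The claim now follows from (7). ∎

*Proof of Theorem 1.* Consider the fields $U=u\zeta_j^2$ with $J=\{j\}$, and the fields $U=u\eta\eta'$ with $J$ as in Lemma 5. Take $H=e^{C\ell}$ with $C$ large. By (4), Lemma 5 and Markov's inequality, each of these fields satisfies $\mathbb P(G_{\rm all},\Psi_s(Y,U)>H)\le e^{-11\ell}$. Lemma 4 then gives, for a larger $C$ and each $n\notin J$,

$$
\mathbb P\big(G_{\rm all},\ |\Delta_{J,n}(U)|>C\ell/s\big)\le2e^{-11\ell}.
$$

The number of these events is an absolute constant. By (5), there is an outcome in $G_{\rm all}$ at which none of them occurs. Fix such an outcome, and write $\approx$ for equality up to an error $C\ell/s$.

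Let $\kappa:=\sigma^3\|u(Y)\|^2$ and $\tau_{jkn}:=[u\zeta_j\zeta_k\zeta_n]$, which is symmetric in its indices. By (3) we have $\tau_{jjj}\approx\kappa$. The regression for $u\zeta_j^2$ gives

$$
\tau_{jjn}\approx R_{jn}\kappa. \tag{8}
$$

If $R_{jk}=0$, the regression for $u\zeta_j\zeta_k$, followed by (8), gives

$$
\tau_{jkn}\approx R_{jn}\tau_{jjk}+R_{kn}\tau_{jkk}\approx0. \tag{9}
$$

Now let

$$
Z_n:=[u(\zeta_1-r\zeta_0)(\zeta_2-r\zeta_0)\zeta_n]=\tau_{12n}-r\tau_{01n}-r\tau_{02n}+r^2\tau_{00n}.
$$

Since $R_{13}=R_{23}=R_{04}=R_{24}=0$, equations (8) and (9) yield

$$
Z_0\approx\tau_{012}-r^2\kappa,\qquad Z_1\approx Z_2\approx-rZ_0,\qquad Z_3\approx r^3\kappa,\qquad Z_4\approx0 .
$$

The regression of replica 4 on replicas 0, 1 and 2 has $\beta=\frac r{1-r^2}(-r,1,0)$. Hence

$$
0\approx Z_4\approx\frac r{1-r^2}(Z_1-rZ_0)\approx-\frac{2r^2}{1-r^2}Z_0 ,
$$

so that $Z_0\approx Z_1\approx Z_2\approx0$. The regression of replica 3 on the same three replicas now gives $Z_3\approx0$. Therefore $\kappa\approx0$.

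By (4) we have $\kappa\ge\sigma^3d/K$, and so

$$
\frac{\sigma^3d}K\le\frac{C\ell}s=\frac{24CKBN\ell^2}{t_0}\le\frac{C'\ell^{7/2}\sqrt d}a ,
$$

where $C'$ depends only on $K$. Rearranging gives the theorem. ∎

### A.2 Proof of Theorem 2

*Rounding the step size.* Round $h(x)$ up to an integer power of $1+1/d$. This gives a policy $\tilde\phi$ with at most $3d^2$ covariances, whose proposal satisfies $q\le(1+1/d)^{d/2}\tilde q\le e^{1/2}\tilde q$ pointwise. Hence $a_\phi(\sigma)\le e^{1/2}a_{\tilde\phi}(\sigma)$.

Let $\varsigma(x)^2:=\min\{1,b^\top\Sigma(x)b\}$, and note that $b^\top\Sigma(x)b$ is the smallest eigenvalue of $\Sigma(x)$. Theorem 1 gives, for all $\sigma>0$,

$$
F(\{\varsigma(x)\ge\sigma\})\le\min\{1,\epsilon\sigma^{-3}\},\qquad\epsilon:=C(\log d)^{7/2}d^{-1/2}.
$$

Consequently

$$
\int\varsigma^{5/2}\,\mathrm dF\le\int_0^\infty\tfrac52\sigma^{3/2}\min\{1,\epsilon\sigma^{-3}\}\,\mathrm d\sigma=6\epsilon^{5/6}. \tag{10}
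$$

*Choice of function.* Let $X\sim p$, $A:=\langle b,X\rangle$ and $A':=\langle b,m(X)\rangle$. Since $\cos\theta+\cos2\theta\ge-9/8$, one of the two values of $\omega$ satisfies $\mathbb E\cos\omega(A-A')\ge-9/16$. Lemma 6 gives $|\mathbb Ee^{\mathrm i\omega A}|\le1/16$. Therefore

$$
\sum_{\gamma\in\{\cos,\sin\}}\mathrm{Cov}\big(\gamma(\omega A),\ \gamma(\omega A)+\gamma(\omega A')\big)\ge1-\frac9{16}-\frac2{16}=\frac5{16}.
$$

For one of the four functions $g$ in the statement, the function $f:=g+g\circ m$ thus has $\mathrm{Cov}_p(g,f)\ge1/8$. As $|g|\le1$, it follows that $\mathrm{Var}_p(f)\ge1/64$.

*Dirichlet form.* We have

$$
f(y)-f(x)=\{g(y)-g(m(x))\}-\{g(x)-g(m(y))\}.
$$

Let $Z:=\langle b,y-m(x)\rangle/(b^\top\Sigma(x)b)^{1/2}$. This is standard Gaussian under $p(x)q(y|x)$, which dominates $F$. The symmetry of $F$, Hölder's inequality and (10) give

$$
\mathcal E(f)\le2\int\{g(y)-g(m(x))\}^2\,\mathrm dF\le2\omega^2\int\varsigma^2(1+Z^2)\,\mathrm dF\le C\Big(\int\varsigma^{5/2}\,\mathrm dF\Big)^{4/5}\le C\epsilon^{2/3}.
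$$

This proves the bound on the spectral gap.

Finally, let $\mu_g$ be the spectral measure of the centred function $g$ under $P_\phi$. Then $\mathrm{var}(g,P_\phi)=2\int(1-\theta)^{-1}\mu_g(\mathrm d\theta)-\mathrm{Var}_p(g)$ (Kipnis and Varadhan, 1986). By Cauchy–Schwarz, the integral is at least $\mathrm{Cov}_p(g,f)^2/\mathcal E(f)$, which gives the second claim. ∎

### A.3 Proof of Theorem 3

The drift is found by cancelling Taylor coefficients, as in Durmus et al. (2017). The gap then follows from the standard close coupling argument (see Andrieu et al., 2024). Implied constants depend only on $v$, and $h\le1$.

*Acceptance.* Given the current state, the log acceptance ratio is a sum of $d$ independent terms $L_i$. Dropping the index, write $\delta:=y-x=-\frac h2v_h'(x)+\sqrt hZ$ with $Z\sim\mathcal N(0,1)$. Direct calculation gives

$$
L=\Big\{v_h(x)-v_h(y)+\frac\delta2\big(v_h'(x)+v_h'(y)\big)\Big\}-\{\chi(y)-\chi(x)\},\qquad\chi:=v-v_h+\frac h8(v_h')^2 .
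$$

Here $\chi=\frac h4v''+h^2\chi_1$, where $\chi_1$ has first and second derivatives bounded uniformly in $h$. The first bracket equals

$$
\frac{\delta^3}{12}v_h'''(x)+\frac{\delta^4}{24}v_h^{(4)}(x)+\frac{\delta^5}{80}v_h^{(5)}(x)+O(\delta^6).
$$

Up to $O(h^2)$, we have $\mathbb E\delta=-\frac h2v'$ and $\mathbb E\delta^2=h$. Up to $O(h^3)$, we have $\mathbb E\delta^3=-\frac32h^2v'$, $\mathbb E\delta^4=3h^2$ and $\mathbb E\delta^5=\mathbb E\delta^6=0$. Both brackets therefore have mean

$$
\frac{h^2}8\big(v^{(4)}-v'v'''\big)(x)+O(h^3).
$$

Thus $\mathbb EL=O(h^3)$. Since $|L|=O(|\delta|^3+h|\delta|)$, also $\mathbb EL^2=O(h^3)$. Both bounds are uniform in $x$. The rejection probability is at most $\mathbb E|\sum_iL_i|=O(dh^3+\sqrt{dh^3})$, which is at most $1/8$ for small $c_1$.

*Spectral gap.* For small $c_1$ the map $m$ is 2-Lipschitz. If $\|x-x'\|\le\sqrt h/4$, Pinsker's inequality shows that the two proposals are within $1/4$ in total variation. Hence $P_\phi(x,\cdot)$ and $P_\phi(x',\cdot)$ are within $1/2$.

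For a Borel set $A$, let

$$
A_1:=\{x\in A:P_\phi(x,A^{\mathsf c})<1/4\},\qquad A_2:=\{x\notin A:P_\phi(x,A)<1/4\},
$$

and let $A_3:=(A_1\cup A_2)^{\mathsf c}$. Then $\mathrm{dist}(A_1,A_2)\ge\sqrt h/4$, and reversibility gives $F(A\times A^{\mathsf c})\ge p(A_3)/8$.

A log-concave density on $\mathbb R$ has a positive Cheeger constant (Bobkov, 1999), and its products inherit this constant up to an absolute factor (Bobkov and Houdré, 1997). Thus, for some $\iota>0$ independent of $d$,

$$
p(A_3)\ge\iota\,\frac{\sqrt h}4\min\{p(A_1),p(A_2)\}.
$$

If $p(A_1)<p(A)/2$ or $p(A_2)<p(A^{\mathsf c})/2$, then we have directly $p(A_3)\ge\frac12\min\{p(A),p(A^{\mathsf c})\}$. In every case $F(A\times A^{\mathsf c})\ge c\sqrt h\min\{p(A),p(A^{\mathsf c})\}$, with $c>0$ depending only on $v$. Cheeger's inequality (Lawler and Sokal, 1988) gives $\mathrm{Gap}(P_\phi)\ge c^2h/8$. ∎

### A.4 Auxiliary Lemmas

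The first lemma records two standard consequences of a Lipschitz gradient.

**Lemma 6.** *Let $X\sim p=e^{-V}$, where $\nabla V$ is $K$-Lipschitz, and let $b$ be a unit vector. For $\theta\in\mathbb R$ and $\omega>0$,*

$$
\mathbb Ee^{\theta\langle b,\nabla V(X)\rangle}\le e^{K\theta^2/2},\qquad\big|\mathbb Ee^{\mathrm i\omega\langle b,X\rangle}\big|\le\sqrt K/\omega .
$$

*Proof.* Taylor's theorem gives $p(x)e^{\theta\langle b,\nabla V(x)\rangle}\le e^{K\theta^2/2}p(x-\theta b)$, and integration gives the first bound. In particular $\mathbb E\langle b,\nabla V(X)\rangle^2\le K$, so $\int|\langle b,\nabla p\rangle|\le\sqrt K$. Integration by parts gives the second bound. ∎

The last lemma rests on the following form of Gaussian hypercontractivity and its reverse.

**Theorem 4 (Theorem 1 of Chen et al., 2015).** *Let $(X_j)$ be finitely many centred, jointly Gaussian vectors with block covariance matrix $T=(T_{jk})$. Let $P$ be block diagonal with blocks $p_jT_{jj}$, and let $f_j\ge0$ be measurable. If $T\preceq P$, then*

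$$
\mathbb E\prod_jf_j(X_j)\le\prod_j\big(\mathbb Ef_j(X_j)^{p_j}\big)^{1/p_j}.
$$

*If $T\succeq P$, the reverse inequality holds.*

**Lemma 7 (Correlated Gaussian vectors).** *Let $R$ be a symmetric matrix, indexed by a finite set $J$, with unit diagonal, non-negative entries and off-diagonal row sums at most $3/10$. Let $\gamma$ be the density of $\mathcal N(0,\Sigma_\star)$, and let $\gamma_R$ be the centred Gaussian density with covariance blocks $R_{jk}\Sigma_\star$. Set*

$$
c:=R^{-1}\mathbf 1,\qquad \nu(\mathbf x):=\gamma_R(\mathbf x)\Big/\prod_j\gamma(x_j)^{c_j}.
$$

*Then:*

*(i) $1/2\le c_j\le1$ for all $j$;*

*(ii) $\nu$ is unchanged when the same vector is added to every $x_j$;*

*(iii) $\int\nu(\mathbf x)\prod_jf_j(x_j)^{c_j}\,\mathrm d\mathbf x\le\prod_j(\int f_j)^{c_j}$ for all measurable $f_j\ge0$;*

*(iv) $\gamma_R(A^J)\ge\gamma(A)^{2|J|}$ for every Borel set $A$.*

*Proof.* Diagonal dominance gives $R\succeq\frac7{10}I$.

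(i) From $c=\mathbf 1-(R-I)c$ we obtain $\|c\|_\infty\le10/7$, and then $c_j\ge4/7$. As $c$ is positive, the same equation gives $c_j\le1$.

(ii) By a linear change of variables we may take $\Sigma_\star=I$. Adding $z$ to every $x_j$ changes both $\log\gamma_R(\mathbf x)$ and $\sum_jc_j\log\gamma(x_j)$ by $-\sum_jc_j(\langle x_j,z\rangle+\|z\|^2/2)$.

(iii) For real $z_j$ we have $2z_jz_k\le z_j^2c_k/c_j+z_k^2c_j/c_k$. Since $R_{jk}\ge0$ and $Rc=\mathbf 1$, it follows that $z^\top Rz\le\sum_jz_j^2/c_j$. Apply Theorem 4 to the functions $(f_j/\gamma)^{c_j}$, with $p_j=1/c_j$.

(iv) Apply the reverse inequality in Theorem 4 to $f_j=1_A$, with $p_j=1/2$. ∎
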